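\documentclass[12pt]{article}
\usepackage{a4,amsmath,amsthm,amssymb,natbib,enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\cip}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mN}{\mathbb{N}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mF}{\mathbb{F}_2}
\newcommand{\Ca}{2^{\mN}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\End}{\operatorname{End}}

\title{The Logic of Extended Conditional Independence is $\Pi^1_3$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

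\begin{abstract}
Extended conditional independence allows a parameter or regime indicator to appear in conditional independence statements. It is often manipulated by treating that variable as random, a practice justified by Constantinou and Dawid for discrete regime spaces. We determine what happens for arbitrary regime spaces. The finite inference rules that are valid for extended conditional independence of real variables form a $\Pi^1_3$-complete set, whereas those valid for random variables form a $\Pi^1_1$ set. The hardness persists among rules that are valid for random variables. Thus no computable translation reduces the extended theory to the stochastic one, and no calculus of the usual kind is complete for it, even with infinite proofs. There is a single finite rule, valid under every prior, whose validity without a prior is equivalent to the assertion that every real number is constructible.
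\end{abstract}

\section{Introduction}
\label{sec:intro}

One attraction of the conditional independence calculus of \citet{daw79} is that a single notation covers both random variables and parameters. Let $\Sigma$ index a family of distributions, or \emph{regimes}. Then $A\cip\Sigma$ says that $A$ is ancillary, and $X\cip\Sigma\mid Z$ says that one conditional distribution of $X$ given $Z$ serves in every regime. The latter property is sufficiency when $\Sigma$ is a parameter. In causal inference it is what licenses the passage from observation to intervention.

\citet{cd17} gave a rigorous theory of such statements, under the name \emph{extended conditional independence}. For a discrete regime space they showed that an extended statement holds exactly when the ordinary statement holds under a prior that charges every regime. Every rule of inference for random variables then carries over. They observed that this argument breaks down for uncountable regime spaces, and there they examined the separoid axioms one at a time. \citet{for21} has since established the left and right forms of the axioms other than symmetry on standard Borel spaces, together with a global Markov property; see also \citet{che26}. But the separoid axioms generate only some of the rules of conditional independence \citep{stu92}. The underlying question is whether reasoning with a non-stochastic variable can always be reduced to reasoning with stochastic ones.

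An example shows where a difficulty could arise. Consider all joint distributions of a bit $\ell$ and a binary sequence $z=(z_n)$ under which $z_n\to\ell$ in probability. Under any prior on this family, $\ell$ is a function of $z$, since a subsequence converges almost surely. However, no Borel function recovers $\ell$ under all the distributions at once \citep{bla80}. So $z$ is Bayes sufficient without being sufficient \citep{br82}. This concerns a single statement and does not decide our question. The premises of a rule are also stronger in the extended reading, and they might supply the missing function. Even the failure of a particular rule would leave room for a more elaborate reduction, or for an amended list of axioms.

We exclude these possibilities by finding the exact complexity of the extended theory. It lies two levels higher in the analytical hierarchy than the upper bound for the stochastic theory. One regime indicator is enough, the three terms of each statement can be disjoint, and the conclusion can be a sufficiency statement $L\cip\Sigma\mid Z$.

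The closest results on implication are the undecidability theorems of \citet{li23} and \citet{ky22} for finite-valued random variables. That problem is arithmetical. Following \citet{her95}, Li uses the Fano configuration to obtain an abelian group and its endomorphisms. We take this idea from them and develop it for compact groups and random endomorphisms, uniformly over regimes. Our other main source is the theorem of \citet{ak00} that the existence of a Borel uniformisation is $\Sigma^1_2$-complete; \citet{tv21} obtained a related theorem for Borel colourings. We connect uniformisation with sufficiency through Blackwell's category argument and a minimax argument in the manner of \citet{pta59}.

Section~\ref{sec:rules} defines the two notions of validity, states the main theorem and proves the upper bounds. In Section~\ref{sec:suff} we show that any $\Sigma^1_2$ property can be expressed as the sufficiency of a Bayes sufficient statistic. Section~\ref{sec:alg} shows how independence statements can impose the algebra of a Boolean ring on arbitrary variables. These two constructions are combined in Section~\ref{sec:main}. Section~\ref{sec:cons} draws the consequences, and Section~\ref{sec:disc} discusses their scope. Three technical lemmas are proved in the Appendix.

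\section{Rules of conditional independence}
\label{sec:rules}

\subsection{Two notions of validity}

A \emph{model} consists of a nonempty family $(\mP_\sigma)_{\sigma\in\cS}$ of probability measures on a measurable space, with finitely many stochastic variables on that space. The variables take values in standard Borel spaces, so they can always be recoded as real variables. No structure is assumed on $\cS$. Letters such as $X,Y,Z$ may denote tuples of variables, possibly empty.

\begin{definition}[\citealp{cd17}]
\label{def:eci}
We write $X\cip(Y,\Sigma)\mid Z$ if for each bounded Borel function $h$ there is a Borel function $w$ such that
\[
\mE_\sigma\{h(X)\mid Y,Z\}=w(Z)\quad\text{a.s.\ $[\mP_\sigma]$, for every }\sigma\in\cS.
\]
We write $X\cip Y\mid(Z,\Sigma)$ if $X$ and $Y$ are conditionally independent given $Z$ under each $\mP_\sigma$.
\end{definition}

By the monotone class theorem, it is enough to let $h$ range over the indicators of a countable generating algebra.

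\begin{definition}[Validity]
A \emph{rule} consists of finitely many premises and one conclusion, each of one of the two forms above. It is \emph{e-valid} if its conclusion holds in every model of its premises. It is \emph{s-valid} if the implication holds whenever all the variables, including $\Sigma$, are standard Borel random variables on one probability space and $\cip$ has its ordinary meaning.
\end{definition}

Recall that a formula is $\Pi^1_n$ if it consists of $n$ alternating quantifiers over reals, beginning with $\forall$, followed by an arithmetical formula. It is $\Sigma^1_n$ if the first quantifier is $\exists$. A set of finite objects is $\Pi^1_n$-complete if it has a $\Pi^1_n$ definition and every $\Pi^1_n$ subset of $\mN$ is computably reducible to it. Such a set has no $\Sigma^1_n$ definition. See \citet{mos09} for these notions.

\begin{theorem}
\label{thm:main}
The set of e-valid rules is $\Pi^1_3$-complete. More precisely:
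\begin{enumerate}[label=(\roman*)]
\item The s-valid rules form a $\Pi^1_1$ set, and the e-valid rules form a $\Pi^1_3$ set.
\item An algorithm assigns to each $\Pi^1_3$ sentence $\theta$ an s-valid rule $\rho_\theta$, such that $\rho_\theta$ is e-valid if and only if $\theta$ is true. In every statement of $\rho_\theta$ the three terms are disjoint, and the conclusion has the form $L\cip\Sigma\mid Z$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Recode all variables in Cantor space $\Ca$, and describe a joint law $P$ by its values on clopen sets. By martingale convergence, $X\cip Y\mid Z$ holds under $P$ exactly when, for every clopen $D$,
\[
\bigl\|P(X\in D\mid Y^{k},Z^{k})-P(X\in D\mid Z^{k})\bigr\|_2\longrightarrow0,
\]
where the superscript denotes the first $k$ bits. This condition is arithmetical in $P$. Hence s-validity is $\Pi^1_1$.

A statement of the first form in Definition~\ref{def:eci} is witnessed by a sequence of $[0,1]$-valued Borel functions, one for each clopen $D$. The codes of such sequences form a $\Pi^1_1$ set. For a code $c$, the assertion that $c$ witnesses the statement under $P$ consists of countably many equalities of integrals. It can be written both in $\Sigma^1_1$ and in $\Pi^1_1$ form, because the class in $L^1(P)$ of a coded function is obtained by a recursion along the code that has a unique solution. Statements of the second form need no witnesses.

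A rule is e-valid exactly when the following holds. For every code $c$ there is a code $c'$ such that every law $P$ satisfying the premises, with witnesses $c$, satisfies the conclusion, with witnesses $c'$. This is a $\Pi^1_3$ condition.
\end{proof}

Part (ii) is proved in Section~\ref{sec:main}. The next observation shows which models it has to use.

\begin{proposition}
\label{prop:dom}
An s-valid rule holds in every model whose regimes are dominated by a $\sigma$-finite measure.
\end{proposition}

\begin{proof}
For countable $\cS$, each extended statement is equivalent to its stochastic counterpart under a prior charging every regime \citep{cd17}, so the rule holds. This also deals with conclusions of the second form for arbitrary $\cS$.

A dominated family has a countable subfamily $\cS_0$ with the same common null sets \citep{hs49}. Given $h$, take a version $w$ for the conclusion on $\cS_0$. For any $\sigma$, take a version $w'$ on $\cS_0\cup\{\sigma\}$. The two agree almost surely in every regime of $\cS_0$, and therefore under $\mP_\sigma$. So $w$ serves for $\sigma$ as well.
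\end{proof}

\subsection{Functional dependence}

From now on ``almost surely'' in a model means almost surely in every regime. Functions and constants do not depend on the regime unless we say so. Write $X\preceq W$ if $X=f(W)$ almost surely for some Borel $f$, and $X\approx W$ if also $W\preceq X$. Taking an injective $h$ in Definition~\ref{def:eci} shows that $X\preceq W$ is the statement $X\cip(X,\Sigma)\mid W$. The statement $X\cip(W,\Sigma)$ says that $X$ has the same law in all regimes and is independent of $W$ in each. Replacing variables by $\approx$-equivalent ones affects no statement.

\begin{lemma}[Cancellation]
\label{lem:cancel}
If $U\preceq(N,W)$ and $N\cip(U,\Sigma)\mid W$, then $U\preceq W$. In particular this applies when $N\cip(U,W,\Sigma)$.
\end{lemma}

\begin{proof}
Code $U$ in $[0,1]$ and write $U=f(N,W)$ with $f$ bounded. For product functions $f$, and then for all bounded Borel $f$ by a monotone class argument, $\mE_\sigma\{f(N,W)\mid U,W\}$ has a version $w(W)$ free of $\sigma$. For our $f$ this conditional expectation is $U$.
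\end{proof}

\section{Sufficiency and Borel selection}
\label{sec:suff}

We first describe a class of experiments that includes the example of Section~\ref{sec:intro}.

\begin{definition}[Scheme]
A \emph{scheme} is a computable double sequence of clopen sets $\Lambda_{n,k}\subseteq\Ca\times\Ca\times\{0,1\}$. For $x\in\Ca$, let $\Lambda^x_{n,k}$ be the section at $x$, and let $\cP_x$ be the set of laws $P$ of a pair $(z,\ell)\in\Ca\times\{0,1\}$ such that
\begin{equation}
\label{eq:scheme}
\lim_{n\to\infty}\ \sup_k P(\Lambda^x_{n,k})=0.
\end{equation}
A \emph{decoder} for a set of laws is a Borel function $g:\Ca\to\{0,1\}$ with $g(z)=\ell$ almost surely under each of them. The scheme is \emph{proper} if, for every $x$, each single member of $\cP_x$ has a decoder.
\end{definition}

The family $\cP_x$ is Borel, and it is closed under mixtures by dominated convergence. For a proper scheme, therefore, $z$ is sufficient under every prior on $\cP_x$. It is sufficient in the classical sense exactly when $\cP_x$ has a decoder, because a common version of $P(\ell=1\mid z)$ must equal $\ell$ almost surely.

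\begin{theorem}
\label{thm:suff}
From a $\Sigma^1_2$ formula $\psi(x)$ one can compute a proper scheme such that, for every $x\in\Ca$, the family $\cP_x$ has a decoder if and only if $\psi(x)$ holds.
\end{theorem}

In particular, sufficiency can be a $\Sigma^1_2$-complete property of a Borel experiment, even when Bayes sufficiency is guaranteed.

A \emph{tree} is a nonempty subset of $\mN^{<\mN}$ closed under initial segments. A \emph{branch} is an infinite sequence all of whose finite initial segments lie in the tree. We need two lemmas. The first is an effective form of the theorem of \citet{ak00}. The second is the category argument of \citet{bla80} with a parameter.

\begin{lemma}
\label{lem:ak}
From $\psi$ one can compute a family of trees $F_{x,s}$ $(x,s\in\Ca)$, with membership decidable from $x$ and $s$, such that $\psi(x)$ holds if and only if some Borel map $w:\Ca\to\mN^\mN$ selects a branch $w(s)$ of $F_{x,s}$ for every $s$.
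\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{lemma}
\label{lem:blocks}
Let $g:\Ca\times\Ca\to\{0,1\}$ be Borel. One can choose, as Borel functions of $s$, a bit $\ell_s$, a point $u_s\in\Ca$ and disjoint finite sets $D_0(s),D_1(s),\ldots\subseteq\mN$ with the following property: $g(s,u)\ne\ell_s$ whenever $u$ agrees with $u_s$ on $D_0(s)$ and on infinitely many other $D_j(s)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Take the trees of Lemma~\ref{lem:ak}. Prefix every node by $0$, and for $n\ge1$ add the node $t_n=(n,0,\ldots,0)$ of length $n$, with its initial segments. This does not affect the existence of a Borel selection.

Write $z=(s,u)$, where $u$ assigns a bit $u(t)$ to each node $t\in\mN^{<\mN}$; we identify the nodes with integers by a computable enumeration. Let $\tau_0,\tau_1,\ldots$ list effectively the locally constant maps $\Ca\to\mN^{<\mN}$. Define $\Lambda_{n,k}$ by the condition
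\[
\tau_k(s)\in F_{x,s},\ \text{ and $u(t)\ne\ell$ for some initial segment $t$ of $\tau_k(s)$ of length $\ge n$.}
\]
This is a scheme. The constant maps with values $t_n$ show that $u(t_n)\to\ell$ in probability under each $P\in\cP_x$. So the scheme is proper.

Suppose that $w$ is a Borel selection of branches, and let $P\in\cP_x$. For each $m$, the initial segment $w(s)|m$ agrees with some $\tau_k(s)$ outside a set of arbitrarily small $P$-probability. Letting $m\to\infty$, we obtain
\[
P\{u(w(s)|j)\ne\ell\text{ for some }j\ge n\}\le\sup_kP(\Lambda^x_{n,k}).
\]
Hence $\limsup_j u(w(s)|j)$ is a decoder for $\cP_x$.

Conversely, let $g$ be a decoder for $\cP_x$, and apply Lemma~\ref{lem:blocks}. Call a subset of $F_{x,s}$ a \emph{path} if it is a chain closed under initial segments. The paths form a compact set $\Gamma_s$ of subsets of $\mN^{<\mN}$, and the infinite paths correspond to branches. We claim that for every $s$ there are $m\ge1$ and a probability measure $\mu$ on $\Gamma_s$ with
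\begin{equation}
\label{eq:mu}
\mu\{\gamma:\gamma\cap D_j(s)\ne\emptyset\}\ge2^{-m}\quad\text{for all }j\ge m.
\end{equation}

Suppose this fails for some $s$. By compactness, for each $m$ finitely many of the inequalities \eqref{eq:mu} are already inconsistent. The minimax theorem for finite games gives a finitely supported distribution $\lambda_m$ on $\{j:j\ge m\}$ such that
\[
\lambda_m\{j:\gamma\cap D_j(s)\ne\emptyset\}<2^{-m}\quad\text{for every }\gamma\in\Gamma_s.
\]
Draw $j_m$ from $\lambda_m$, independently for $m\ge1$. Let $u$ agree with $u_s$ on $D_0(s)$ and on all the $D_{j_m}(s)$, and let $u$ equal $\ell_s$ elsewhere. Let $P$ be the law of $((s,u),\ell_s)$.

Given $M$, let $n$ exceed the lengths of all nodes in $D_0(s)$ and in the finitely many blocks charged by $\lambda_1,\ldots,\lambda_M$. A fixed path can then contain a node $t$ of length at least $n$ with $u(t)\ne\ell_s$ only if it meets $D_{j_m}(s)$ for some $m>M$. So $P(\Lambda^x_{n,k})\le2^{-M}$ for every $k$, and $P\in\cP_x$. But $j_m\ge m$, so $u$ agrees with $u_s$ on infinitely many blocks. Thus $g(s,u)\ne\ell_s$ with $P$-probability one. This contradiction proves the claim.

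The set of pairs $(s,\mu)$ such that $\mu(\Gamma_s)=1$ and \eqref{eq:mu} holds for some $m$ is Borel, and its sections are nonempty and $\sigma$-compact. Every such set admits a Borel selection $s\mapsto\mu_s$ \citep[Theorem~18.18]{kec95}. By \eqref{eq:mu}, with positive $\mu_s$-probability a path meets infinitely many of the disjoint blocks, and is therefore infinite. A Borel set whose sections have positive measure under a Borel kernel also admits a Borel selection \citep[Corollary~18.7]{kec95}. We thus select a branch of each $F_{x,s}$ in a Borel way, and $\psi(x)$ holds.
\end{proof}

\section{Algebra expressed by conditional independence}
\label{sec:alg}

We must now express \eqref{eq:scheme} by finitely many independence statements. These cannot mention the values of a variable, nor even require it to be binary. We show that they can nevertheless force variables to be sequences of bits obeying prescribed equations.

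Throughout, $V$ is a compact metrisable abelian group with $v+v=0$ for all $v$. Its dual $\widehat V$, the group of continuous homomorphisms $V\to\mF$, is countable. We write $\End(V)$ for the ring of continuous endomorphisms, with the Borel structure generated by evaluations. A $V$-valued variable is \emph{uniform} if it has Haar distribution in every regime.

\begin{definition}[Systems]
A system is a finite list of named objects and conditions, of one of the following kinds.
\begin{enumerate}[label=(\roman*)]
\item A \emph{pure} system has variables, and conditions $X\preceq W$ and $X\cip(W,\Sigma)$.
\item In an \emph{additive} system some variables are designated \emph{vectors}, and take values in $V$. Sums of vectors may occur in the conditions, and a vector may be required to be uniform.
\item A \emph{linear} system also has \emph{operators}. Each operator has a specified tuple as its \emph{carrier}, and is a Borel function of the carrier with values in $\End(V)$. Two further kinds of condition are allowed. The first is an almost sure identity between noncommutative polynomials over $\mF$ in the operators. The second is $Y+TX\preceq D$, where $X,Y$ are sums of vectors and the tuple $D$ includes the carrier of $T$.
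\item A \emph{Boolean} system is an additive system with operators and polynomial identities, in which $V$ must be the ring $\mF^I$ for a countable set $I$. The identities may also involve, for each vector $X$, the multiplication operator $M_X:v\mapsto Xv$.
\end{enumerate}
A \emph{solution} is a model, together with a choice of $V$ and of the operators where relevant, that satisfies the conditions.
\end{definition}

We say that $\fS'$ \emph{simulates} $\fS$ if it contains the variables of $\fS$ and has two properties. First, every solution of $\fS$ extends to a solution of $\fS'$ with the same regimes, after adjoining independent randomness with a fixed law. Second, in every solution of $\fS'$ the variables of $\fS$ can be replaced by $\approx$-equivalent ones so as to give, with suitable $V$ and operators, a solution of $\fS$. Simulation is transitive.

\begin{theorem}
\label{thm:sim}
From a Boolean system one can compute a pure system that simulates it.
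\end{theorem}

This follows from Propositions~\ref{prop:add}, \ref{prop:lin} and~\ref{prop:bool}, whose constructions are all effective.

\subsection{Addition}

Label the nonzero elements of $\mF^3$ as $1,2,3,12,13,23,123$. The next lemma extends to arbitrary variables the group labelling of \citet[Proposition~6]{li23}.

\begin{lemma}
\label{lem:fano}
Let $E_p$ $(0\ne p\in\mF^3)$ be random variables on one probability space. Suppose $E_{p+q}\preceq(E_p,E_q)$ for $p\ne q$, and $E_p\cip(E_q,E_r)$ for linearly independent $p,q,r$. Then there are a group $V$ and independent uniform $e_1,e_2,e_3$ such that $E_p\approx e_p$ for all $p$, where $e_{12}=e_1+e_2$, and so on.
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{proposition}
\label{prop:add}
Every additive system is simulated by a pure system.
\end{proposition}

\begin{proof}
By naming partial sums, we may suppose that addition occurs only in equations $Z=X+Y$. Add seven variables $E_p$ with the conditions of Lemma~\ref{lem:fano}, written in the forms allowed in a pure system. Require that $(E_p)_p\cip(R,\Sigma)$, where $R$ lists all the old variables. For each vector $X$ add variables $X^1,X^2,X^{12}$, with the conditions
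\begin{gather}
X^1\preceq(X,E_1),\qquad X^2\preceq(X,E_2),\qquad (X,X^{12})\approx(X,E_{12}),\label{eq:v1}\\
(X^{12},E_2)\approx(X^1,E_2),\qquad (X^{12},E_1)\approx(X^2,E_1),\label{eq:v2}\\
X^1\cip(X,\Sigma),\qquad X\preceq(X^1,E_1).\label{eq:v3}
\end{gather}
Replace $Z=X+Y$ by $Z^{12}\preceq(X^1,Y^2)$, and replace ``$X$ is uniform'' by $X^1\cip(E_1,\Sigma)$. A solution of the additive system extends on taking new independent uniform $e_1,e_2,e_3$, with $E_p=e_p$ and $X^p=X+e_p$.

Now take a solution of the pure system. The joint law of the $E_p$ is the same in every regime, so Lemma~\ref{lem:fano} gives a single $V$ and a single choice of the $e_p$. Fix a vector $X$, and code $X^{12}$ in $[0,1]$. There are bounded Borel functions with
\[
X^{12}=F(X,e_1+e_2)=G(X^1,e_2).
\]
Since $e_2$ is independent of $(X,e_1,X^1)$, Fubini's theorem gives
\[
G(X^1,\cdot)=F(X,e_1+\cdot)\quad\text{in $L^2(V)$, almost surely.}
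\]
By \eqref{eq:v3}, the law of the left side given $X$ depends neither on $X$ nor on the regime. The law of the right side given $X$ is carried by the orbit of $F(X,\cdot)$ under translation. Distinct orbits are disjoint compact sets. Hence $F(X,\cdot)$ lies almost surely in one fixed orbit.

By the last condition in \eqref{eq:v1}, this orbit contains a function $F_0$ that has a Borel left inverse almost everywhere. The continuous map $v\mapsto F_0(v+\cdot)$ is then injective, and so is a homeomorphism onto the orbit. Thus $F(X,\cdot)=F_0(\tilde X+\cdot)$ for a $V$-valued variable $\tilde X\preceq X$. It follows that $X^{12}\approx\tilde X+e_1+e_2$. Cancelling $e_2$ and $e_1$ in \eqref{eq:v2} by Lemma~\ref{lem:cancel}, we get $X^1\approx\tilde X+e_1$ and $X^2\approx\tilde X+e_2$. Now \eqref{eq:v3} gives $X\preceq(\tilde X,e_1)$, and one more cancellation gives $X\approx\tilde X$.

The condition $Z^{12}\preceq(X^1,Y^2)$ implies
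\[
\tilde X+\tilde Y+\tilde Z\preceq(\tilde X+e_1,\tilde Y+e_2).
\]
The pair on the right has Haar distribution on $V^2$ and is independent of $R$. By cancellation the left side is constant. So each named sum is equivalent to the actual sum of the recoded vectors. Finally, if $\tilde X+e_1$ is independent of $e_1$, then $\tilde X=(\tilde X+e_1)+e_1$ is uniform.
\end{proof}

\subsection{Operators}

We use the following form of Pexider's equation.

\begin{lemma}
\label{lem:pex}
Let $V'$ be another group of the same kind as $V$, and let $f,g,h:V\to V'$ be Borel, with $f(u)+g(u')=h(u+u')$ for almost all $(u,u')$. There is a unique continuous homomorphism $T$ such that each of $f,g,h$ is almost everywhere equal to $T$ plus a constant. If $f$ depends in a Borel way on a parameter, so do $T$ and the constant for $f$.
\end{lemma}

\begin{proof}
Fix $\chi\in\widehat{V'}$. The function $(-1)^{\chi f(u)}(-1)^{\chi g(u')}$ depends only on $u+u'$, so its Fourier coefficient at $(\xi,\xi')$ vanishes for $\xi\ne\xi'$. Neither factor is zero. Hence both have just one nonzero Fourier coefficient, at the same $\xi_\chi\in\widehat V$. So $\chi f$ and $\chi g$ equal $\xi_\chi$ plus constants, almost everywhere. The character $\xi_\chi$ and these constants are additive in $\chi$, and Pontryagin duality gives $T$ and the constants for $f$ and $g$. The assertion for $h$ follows. All these objects are read off from Fourier coefficients, which gives the Borel dependence.
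\end{proof}

\begin{proposition}
\label{prop:lin}
Every linear system is simulated by an additive system.
\end{proposition}

\begin{proof}
We first remove each polynomial identity $\pi=0$. Let $D$ list the carriers of its operators. Add a uniform vector $W_0$ with $W_0\cip(D,\Sigma)$. For each monomial $T_k\cdots T_1$ of $\pi$, add vectors $W_1,\ldots,W_k$ with $W_j+T_jW_{j-1}\preceq D$. Then $W_k+T_k\cdots T_1W_0\preceq D$. Require that the sum of the final vectors $W_k$, over all monomials, be a function of $D$. This says that $\pi W_0\preceq D$. Equivalently, the endomorphism $\pi$ is almost surely constant almost everywhere on $V$, that is, zero.

Next add uniform vectors $U,U'$ with $U\cip(U',\Sigma)$ and $(U,U')\cip(R,\Sigma)$, where $R$ lists all variables so far. Replace each operator $T$, with carrier $C$, by vectors $P_T,P'_T$ subject to
\[
P_T\preceq(C,U),\qquad P'_T\preceq(C,U'),\qquad P_T+P'_T\preceq(C,U+U').
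\]
Replace each condition $Y+TX\preceq D$ by
\begin{equation}
\label{eq:apply}
P_T+Y\preceq(D,U+X).
\end{equation}
A solution of the linear system extends with $P_T=TU$ and $P'_T=TU'$.

Conversely, in a solution of the additive system, Lemma~\ref{lem:pex} applies for a Borel set of values of $C$ that has probability one in every regime. It yields an operator $T$, a Borel function of $C$, with $P_T+TU\preceq C$. Then \eqref{eq:apply} implies $Y+TX\preceq(D,U+X)$. The vector $U+X$ is uniform and independent of $R$, so it can be cancelled.
\end{proof}

\subsection{Multiplication}

So far a vector is determined only up to an additive constant, and nothing prevents all the operators from being constant. The last condition in \eqref{eq:r2} below forces a nondegenerate product, from which the constants can be fixed.

\begin{proposition}
\label{prop:bool}
Every Boolean system is simulated by a linear system.
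\end{proposition}

\begin{proof}
Add uniform vectors $B_1,B_2$ with $B_1\cip(B_2,\Sigma)$, and write $B_3=B_1+B_2$. Add a vector $P$ and operators $T_j$ with carriers $B_j$, subject to
\begin{gather}
T_3=T_1+T_2,\qquad T_1T_2=T_2T_1,\label{eq:r1}\\
P+T_1B_2\preceq B_1,\qquad P+T_2B_1\preceq B_2,\qquad P+B_1+T_3B_1\preceq B_3.\label{eq:r2}
\end{gather}
For each old vector $X$, add a vector $P_X$ and an operator $T_X$ with carrier $X$. Replace $M_X$ by $T_X$ everywhere, and require $B_1\cip(X,\Sigma)$ and
\begin{equation}
\label{eq:r3}
P_X+T_XB_1\preceq X,\qquad P_X+T_1X\preceq B_1,\qquad T_XT_1=T_1T_X.
\end{equation}
A Boolean solution extends with $T_j=M_{B_j}$, $T_X=M_X$, $P=B_1B_2$ and $P_X=XB_1$. We prove the converse in four steps.

\emph{Step 1: a continuous product.} Fix $\chi\in\widehat V$, and embed the countable group $\widehat V$ in $\mF^\mN$. By \eqref{eq:r1} and Lemma~\ref{lem:pex},
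\[
\chi\circ T_j=m_\chi(B_j)+c_{j,\chi}\quad\text{almost surely},
\]
where $m_\chi$ is a continuous homomorphism. Haar measure on the compact group $m_\chi(V)$ is carried by a countable set, so this group is finite. Thus $m_\chi$ is locally constant and takes each of its values, including $0$, with positive probability. Consequently these values and the $c_{j,\chi}$ lie in $\widehat V$. By uniqueness they are additive in $\chi$. Duality gives a biadditive product on $V$, defined by $\chi(bv)=m_\chi(b)(v)$, and fixed $t_j\in\End(V)$, such that
\[
T_jv=B_jv+t_jv,\qquad t_3=t_1+t_2.
\]
The product is jointly continuous because every $m_\chi$ is locally constant.

\emph{Step 2: the Boolean laws.} Adding the first two conditions of \eqref{eq:r2} gives $bu+ub=f(b)+g(u)$ for almost all $(b,u)$. Sum this over the four pairs in $\{b,b'\}\times\{u,u'\}$. We find that $b+b'$ commutes with $u+u'$ almost everywhere, so by continuity the product is commutative.

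The same two conditions now show that $P+B_1B_2+t_1B_2+t_2B_1$ is both a function of $B_1$ and a function of $B_2$. It is therefore a constant $c$, and
\[
P+B_1+T_3B_1=c+t_1B_3+B_1+B_1B_1.
\]
By the third condition, $B_1+B_1B_1$ is a function of $B_3$, of which it is independent. So the continuous map $b\mapsto b+bb$ is constant, and $bb=b$ for all $b$.

By \eqref{eq:r1} and continuity, $M_b+t_1$ commutes with $M_u+t_2$ for all $b,u$. Setting one or both of $b,u$ to zero shows that $t_1,t_2$ commute with each other and with all multiplications. Hence $b(uv)=u(bv)$. With commutativity, this gives associativity.

\emph{Step 3: coordinates.} For an open subgroup $H$ of $V$, the set $\{v:vV\subseteq H\}$ is an ideal. It is open by compactness, and it lies in $H$ because $v=vv$. Its quotient is a finite Boolean ring, hence a power of $\mF$. So the countable set $I$ of continuous ring homomorphisms onto $\mF$ separates points. Distinct such homomorphisms are linearly independent, by Dedekind's lemma. The embedding $V\to\mF^I$ therefore has dense image, and is onto by compactness.

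In particular $V$ has a unit $1$. Any endomorphism $t$ that commutes with all multiplications is itself a multiplication, since $t(b)=t(b1)=b\,t(1)$. This applies to $t_1$.

\emph{Step 4: the old vectors.} Adding the first two conditions of \eqref{eq:r3} gives
\[
(T_X+M_X)B_1=f(X)+g(B_1)
\]
for fixed Borel functions $f,g$. For almost every value of $X$, in every regime, $g$ is thus almost everywhere equal to $T_X+M_X$ plus a constant. Hence $T_X+M_X$ is almost surely a fixed endomorphism. By the last condition of \eqref{eq:r3} and continuity, it commutes with all multiplications. So $T_X=M_{X+k_X}$ for a constant $k_X\in V$.

Replace each $X$ by $X+k_X$. The additive conditions are unaffected, each operator remains a Borel function of its carrier, and the identities now hold with the actual multiplication operators.
\end{proof}

\section{From experiments to rules}
\label{sec:main}

\subsection{Expressing a scheme}

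Equations between bits can carry out a computation. The limit in \eqref{eq:scheme} will come from a different source: a continuous linear functional on $\mF^I$ involves only finitely many coordinates.

\begin{proposition}
\label{prop:compile}
From a proper scheme one can compute a pure system, with two distinguished variables $L$ and $Z$, such that:
\begin{enumerate}[label=(\alph*)]
\item $L\preceq Z$ in every solution with a single regime;
\item if every $\cP_x$ has a decoder, then $L\preceq Z$ in every solution;
\item if some $\cP_x$ has no decoder, then $L\cip\Sigma\mid Z$ fails in some solution.
\end{enumerate}
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:sim} it is enough to construct a Boolean system with these properties.

\emph{Local rules.} Consider a Turing machine whose one-way infinite tape initially holds five binary sequences $x,z,a,\ell,y$. It searches for an initial segment of $a$ of the form $0^n10^k1$. If it finds one, it decides whether $(x,z,\ell_0)\in\Lambda_{n,k}$, and halts if this is so and $y_0=0$. In all other cases it runs for ever.

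We encode its run by the usual space--time diagram. Describe each cell by a symbol recording its content, whether it is the first cell, and the state if the head is there. The next symbol of a cell is a function $\delta$ of its own symbol and those of its two neighbours, the left neighbour being ignored at the first cell. Add a blank symbol, extend $\delta$ arbitrarily to the remaining triples, and code symbols by $r$ bits. Consider binary arrays $K,Z,A,L,Y,O,H$ and $Q=(Q_1,\ldots,Q_r)$ on $\mZ^2$, subject at each site $p=(m,j)$ to these rules:
\begin{enumerate}[label=L\arabic*:]
\item $O(p)H(p)=0$ and $L(p)\le O(p)$. If $O(p)=1$ or $H(p)=1$, then $H(m+1,j)=1$.
\item If $O(p)=1$, then $Q(p)$ is the initial symbol of the first cell with content $(K,Z,A,L,Y)(p)$. If $H(p)=1$, it is the initial symbol of a later cell with that content.
\item If $Q(p)$ is not blank, then $Q(m,j+1)=\delta(Q(m-1,j),Q(p),Q(m+1,j))$.
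\item $Q(p)$ does not show the halting state.
\end{enumerate}
Suppose the rules hold and $O(0,0)=1$. Then $O(m,0)=0$ for $m\ge1$. By induction, $Q$ displays on the quadrant $m,j\ge0$ the run with input $(K,Z,A,L,Y)(m,0)$, $m\ge0$, and this run does not halt. Every Boolean function is a polynomial over $\mF$, so the rules amount to one polynomial equation $\pi=0$ in the bits at $p$ and at its right, upper and left neighbours.

\emph{The system.} Take \emph{basic} vectors $K,Z,A,L,Y,O,H,Q_1,\ldots,Q_r$, three further vectors $X^{(1)},X^{(2)},X^{(3)}$ for each basic $X$, and a variable $N$. Take operators $S_1,\ldots,S_4$ with empty carrier, an operator $\Phi$ with carrier $N$, and an operator $\Psi$ with carrier $(A,Y)$. The conditions are:
\begin{enumerate}[label=C\arabic*:]
\item $K$ and $O$ are constant, $A$ is uniform, $A\cip(Z,L,\Sigma)$ and $A\cip(N,\Sigma)$.
\item $S_3$ and $S_4$ are two-sided inverses of $S_1$ and $S_2$, and $S_1S_2=S_2S_1$. Also $S_jM_X=M_{X^{(j)}}S_j$ for basic $X$ and $j\le3$.
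\item The equation $\pi=0$ holds for the operators $M_X$ and $M_{X^{(j)}}$.
\item $M_Y=\Phi M_A\Psi$.
\end{enumerate}
It is essential that C1 does not make $A$ independent of $(Z,L,N)$ jointly.

\emph{Proof of (a) and (b).} Take any solution, with $V=\mF^I$. Applying C2 to $1$ gives $S_jA=A^{(j)}S_j1$. As $S_jA$ is uniform, no coordinate of $S_j1$ can vanish. So $S_j1=1$ and $X^{(j)}=S_jX$. Moreover $S_j(Av)=(S_jA)(S_jv)$ for all $v$, almost surely. By continuity $S_j$ is a ring automorphism.

Fix $i\in I$. If $O(i)=0$, then $L(i)=0$ by C3. Suppose that $O(i)=1$. The arrays
\[
X[m,j]=(S_1^mS_2^jX)(i)
\]
almost surely obey L1--L4, as we see by applying the ring homomorphism $v\mapsto(S_1^mS_2^jv)(i)$ to the equation of C3. A continuous unital ring homomorphism $\mF^I\to\mF$ is a coordinate map, so $(S_1^mv)(i)=v(i_m)$ for some $i_m\in I$. The $i_m$ are distinct, since $i_m=i_{m'}$ with $m<m'$ would give $O[m'-m,0]=O[0,0]$.

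Put $x=(K(i_m))_{m\ge0}$, which is a constant. Put $z=(Z(i_m))_{m\ge0}$, $a=(A(i_m))_{m\ge0}$ and $\ell=L(i)$. Since the machine does not halt, almost surely
\begin{equation}
\label{eq:flag}
a\text{ begins with }0^n10^k1\ \text{ and }\ (z,\ell)\in\Lambda^x_{n,k}\quad\Longrightarrow\quad Y(i)=1.
\end{equation}
The continuous functional $v\mapsto(\Phi v)(i)$ is the sum of the coordinates in a finite set $J\subseteq I$, which is a Borel function of $N$. Applying C4 to $1$ gives $Y=\Phi(A\cdot\Psi1)$. Hence $Y(i)=0$ whenever $A$ vanishes on $J$.

Fix a regime $\sigma$ and $\varepsilon>0$. Choose a finite $J_0\subseteq I$ with $\mP_\sigma(J\not\subseteq J_0)\le\varepsilon$. Let $n$ be so large that $i_m\notin J_0$ for all $m\ge n$, and let $k$ be arbitrary. The event $D$ that $A$ vanishes on $J_0$ and $a$ begins with $0^n10^k1$ has positive probability. On $D$, by \eqref{eq:flag}, the event $(z,\ell)\in\Lambda^x_{n,k}$ forces $J\not\subseteq J_0$. The two independence conditions in C1 give
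\[
\mP_\sigma(D)\,\mP_\sigma\{(z,\ell)\in\Lambda^x_{n,k}\}\le\mP_\sigma(D\cap\{J\not\subseteq J_0\})\le\varepsilon\,\mP_\sigma(D).
\]
So the law of $(z,\ell)$ belongs to $\cP_x$ in every regime. If there is one regime, or if $\cP_x$ has a decoder, then $L(i)\preceq Z$. Since $I$ is countable, this proves (a) and (b).

\emph{Proof of (c).} Suppose that $\cP_x$ has no decoder; in particular it is nonempty. Take $\cS=\cP_x$ and $I=\mZ^2$, with $(S_1v)(m,j)=v(m+1,j)$ and $(S_2v)(m,j)=v(m,j+1)$. Let $O$ and $H$ be the indicators of $\{(0,0)\}$ and $\{(m,0):m\ge1\}$.

For a regime $P$, put $q_0=1$ and $q_n=\sup_{m\ge n}\sup_kP(\Lambda^x_{m,k})$ for $n\ge1$. Since $q_n$ decreases to $0$, there is a law $\nu_P$ on $\mN$ with $\nu_P([n,\infty))=q_n$. Draw $A$ uniformly. Almost surely $(A(m,0))_{m\ge0}$ begins with $0^n10^k1$ for unique $n,k$. Given $A$, draw $(z,\ell)$ and $N$ from a coupling of $P$ and $\nu_P$ in which
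\[
(z,\ell)\in\Lambda^x_{n,k}\quad\Longrightarrow\quad N\ge n.
\]
Such a coupling exists because $P(\Lambda^x_{n,k})\le q_n$. Neither marginal depends on $A$, so $A$ is independent of $(z,\ell)$ and also of $N$.

Let $K$ and $Z$ carry $x$ and $z$ on the sites $(m,0)$, $m\ge0$, and vanish elsewhere. Let $L=\ell O$. Let $Y=O$ if $(z,\ell)\in\Lambda^x_{n,k}$, and $Y=0$ otherwise. The machine does not halt on this input. Let $Q$ display its run on the quadrant and be blank elsewhere, and put $X^{(j)}=S_jX$. Then C1--C3 hold. Finally define
\[
\Phi v=\Bigl(\sum_{m=0}^Nv(m,0)\Bigr)O,\qquad \Psi v=Y(0,0)\,v(0,0)\,1_{\{(n,0)\}}.
\]
Since $A(n,0)=1$, and $N\ge n$ whenever $Y\ne0$, we have $\Phi M_A\Psi v=Yv$. This is C4.

In regime $P$ the pair $(Z,L)$ is a recoding of a pair with law $P$. As the scheme is proper, $L\cip\Sigma\mid Z$ would provide a decoder for $\cP_x$. So it fails.
\end{proof}

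\subsection{Proof of the main theorem}

The conditions of this pure system, with the conclusion $L\cip\Sigma\mid Z$, already form a rule. Its functional dependences have overlapping terms. We remove the overlaps by duplicating variables, as \citet{li23} does in the finite case. To make this work uniformly over regimes we use the method by which \citet{bur61} intersected sufficient $\sigma$-fields.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Write $\theta$ as $\forall x\,\psi(x)$, with $x$ ranging over $\Ca$ and $\psi$ a $\Sigma^1_2$ formula. Apply Theorem~\ref{thm:suff} and Proposition~\ref{prop:compile} to obtain a pure system $\fS$. We may suppose that in each condition $X\preceq W$ the left side is a single variable not listed in $W$.

For each variable $X$ of $\fS$ take two variables $X',X''$, and let $R_X$ list all the new variables except these two. The premises of $\rho_\theta$ are
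\begin{align}
&X'\cip(R_X,\Sigma)\mid X'',\quad X''\cip(R_X,\Sigma)\mid X'&&\text{for each variable }X,\label{eq:d1}\\
&X'\cip(W'',\Sigma)&&\text{for each condition }X\cip(W,\Sigma),\label{eq:d2}\\
&X'\cip(X'',\Sigma)\mid W'&&\text{for each condition }X\preceq W.\label{eq:d3}
\end{align}
The conclusion is $L'\cip\Sigma\mid Z'$. Every statement has disjoint terms. If $\theta$ is false, take the solution in Proposition~\ref{prop:compile}(c) and put $X'=X''=X$. This shows that $\rho_\theta$ is not e-valid.

Now take any model of the premises. Fix $X$ and a Borel indicator $h_0$. By \eqref{eq:d1} there are $[0,1]$-valued Borel functions $h_n$, free of $\sigma$, with
\[
h_{2n+1}(X'')=\mE_\sigma\{h_{2n}(X')\mid X'',R_X\},\quad h_{2n+2}(X')=\mE_\sigma\{h_{2n+1}(X'')\mid X',R_X\}.
\]
Alternating conditional expectations of a bounded variable converge almost surely to its conditional expectation given the intersection of the two completed $\sigma$-fields \citep{bc61}. Let $\bar X$ list the variables $\limsup_nh_{2n}(X')$, as $h_0$ ranges over the indicators of a countable generating algebra. Then $\bar X\preceq X'$ and $\bar X\preceq X''$. In each regime $(\bar X,R_X)$ is measurable for the intersection field, so $\mE_\sigma\{h_0(X')\mid\bar X,R_X\}$ is the corresponding entry of $\bar X$. Hence
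\begin{equation}
\label{eq:bar}
X'\cip(R_X,\Sigma)\mid\bar X.
\end{equation}

The barred variables solve $\fS$. Indeed, \eqref{eq:d2} gives $\bar X\cip(\bar W,\Sigma)$, and \eqref{eq:d3} gives $\bar X\preceq W'$. In the latter relation we can replace the entries of $W'$ by their barred versions one at a time. To replace an entry $U'$, note that $\bar X$ and the other entries are functions of $R_U$, and apply \eqref{eq:bar} for $U$ together with Lemma~\ref{lem:cancel}.

If $\theta$ is true, Proposition~\ref{prop:compile}(b) gives $\bar L\preceq\bar Z\preceq Z'$. Combined with \eqref{eq:bar} for $L$, this yields $L'\cip\Sigma\mid Z'$. So $\rho_\theta$ is e-valid.

Finally, suppose that the premises hold with $\Sigma$ random. Regard the joint distribution as a model with one regime, and append the random variable $\Sigma$ to every $R_X$. The same argument applies, with Proposition~\ref{prop:compile}(a) in place of (b). So $\rho_\theta$ is s-valid, whether or not $\theta$ is true.
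\end{proof}

\section{Consequences}
\label{sec:cons}

Any false sentence $\theta$ gives a rule that holds under every prior, and in every dominated model, but is not e-valid. A concrete example comes from the scheme $\Lambda_{n,k}=\{z_n\ne\ell\}$ of Section~\ref{sec:intro}. The main theorem shows further that this failure cannot be repaired.

\begin{corollary}[No reduction to the stochastic theory]
There is no algorithm that turns each rule into another, which is s-valid exactly when the first is e-valid. Nor can e-validity be decided by an algorithm with an oracle for s-validity.
\end{corollary}

\begin{proof}
Either would give the set of e-valid rules a $\Sigma^1_2$ definition.
\end{proof}

\begin{corollary}[No complete calculus]
Consider a calculus whose proofs are coded by reals, and in which being a correct proof of a given rule is a $\Pi^1_2$ property. Its provable rules cannot be exactly the e-valid ones. This includes calculi with arithmetically specified axioms and steps whose proofs are countably branching well-founded trees, even when the steps may consult s-validity.
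\end{corollary}

\begin{proof}
The provable rules form a $\Sigma^1_3$ set.
\end{proof}

\begin{corollary}[Dependence on set theory]
\label{cor:L}
There is a finite rule that is s-valid, and that is e-valid if and only if every real number is constructible. Both assertions are provable in ZFC. In particular, the rule is e-valid in G\"odel's constructible universe and ceases to be so when a Cohen real is added.
\end{corollary}

\begin{proof}
The property ``$x$ is constructible'' is $\Sigma^1_2$ \citep[Chapter~25]{jec03}, and the proof of Theorem~\ref{thm:main} takes place in ZFC.
\end{proof}

This differs from the incompleteness that accompanies any undecidability theorem. Being $\Pi^1_1$, the s-validity of a rule has the same truth value in all transitive models of ZFC. Corollary~\ref{cor:L} shows that e-validity can change under forcing.

\begin{remark}
The same results hold for the transitional conditional independence of \citet{for21}, in which the family is a Markov kernel and the common versions are kernels. Indeed, with values coded in $\Ca$, common versions for the clopen sets are finitely additive on a Borel set of probability one in every regime, and so define a common kernel. Also, given a counterexample to a rule, fix witnesses for its premises and pass to the family of all joint laws that satisfy the premises with those witnesses. This is again a counterexample. It is a Borel set of laws, and hence a Markov kernel from a standard Borel space. For such a family, statements of the second form in Definition~\ref{def:eci} have jointly measurable versions by disintegration. So the two notions have the same valid rules in our language.
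\end{remark}

\section{Discussion}
\label{sec:disc}

For discrete or dominated regime spaces, a regime indicator may be treated as random in any conditional independence argument. For arbitrary regime spaces and standard Borel variables, the separoid rules and the graphical criteria derived from them remain available \citep{for21}. We have shown that the complete theories nevertheless differ greatly. The difference comes from the demand, already present in the classical definition of sufficiency, for one Borel version that serves in every regime. Meeting that demand can be as hard as any Borel selection problem, and finitely many independence premises suffice to pose all such problems.

Our rules involve many variables, and we have not tried to minimise their number. It would be useful to know the smallest rule that is s-valid but not e-valid. Our proof also uses Borel versions in an essential way, and does not determine the logic obtained when universally measurable versions are allowed.

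\appendix
\section{Appendix}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:ak}]
By the normal form for $\Sigma^1_2$ formulas, we can compute a decidable family of trees $T_{x,y}$ such that $\psi(x)$ holds exactly when $T_{x,y}$ has no branch for some $y\in\Ca$.

Let each $s\in\Ca$ code, arithmetically, a tree $U_s$ with a clopen set $C_{s,t}\subseteq\Ca$ attached to each node $t$, in such a way that every labelled tree has a code. An \emph{evaluation of $s$ at $v\in\Ca$} is a map $h:U_s\to\{0,1\}$ such that $h(t)=1$ exactly when $v\in C_{s,t}$ and $h$ vanishes on all children of $t$. If $U_s$ has no branch, there is a unique evaluation at each $v$, and we let $B_s$ be the set of $v$ at which the root has value $1$. These sets include the clopen sets and are closed under taking the complement of a countable union. So they include all Borel sets.

Call $r$ a \emph{witness} for $(x,s)$ if it codes one of the following, with a bit to say which:
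\begin{enumerate}[label=(\alph*)]
\item a point $y$ and a map $T_{x,y}\to U_s$ that preserves strict extension;
\item an evaluation of $s$ at the point $s$.
\end{enumerate}
We claim that $\psi(x)$ holds if and only if witnesses can be chosen as a Borel function of $s$.

Suppose that $T=T_{x,y}$ has no branch, and that its root has rank $\alpha<\omega_1$. Give rank $\infty$ to nodes of $U_s$ that lie on a branch. By induction on $\beta<\omega_1$, the set of $s$ for which a given node of $U_s$ has rank less than $\beta$ is Borel, and on this set its value in the evaluation at $s$ is a Borel function. Where the root of $U_s$ has rank less than $\alpha$, we therefore have a Borel choice of type (b). Elsewhere, map the root of $T$ to the root of $U_s$. Then recursively map each child $t'$ of $t$ to the first child of the image of $t$ whose rank is at least that of $t'$. This is a Borel choice of type (a).

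Suppose instead that $\psi(x)$ fails and that $r(s)$ is a Borel choice of witnesses. The set of $s$ for which $r(s)$ has type (b) and root value $0$ is Borel. So it equals $B_{s_0}$ for some $s_0$ whose tree has no branch. The witness $r(s_0)$ cannot have type (a), because every $T_{x,y}$ has a branch. Thus it is the evaluation of $s_0$ at $s_0$. Its root value is $1$ exactly when $s_0\in B_{s_0}$, that is, exactly when its root value is $0$. This contradiction proves the claim.

Being a witness is arithmetical. Adjoining Skolem functions for the numerical quantifiers gives a decidable family of trees $F_{x,s}$ whose branches code witnesses together with such functions. The least Skolem functions are Borel in $(s,r)$. So branches can be selected in a Borel way exactly when witnesses can.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
By a \emph{Borel family of open sets} we mean a set of finite binary words \emph{listed} at each $s$, closed under extension, such that each word is listed for a Borel set of $s$. It defines the union $O_s$ of the corresponding cylinders. Let $O'$ list the words that have no extension listed by $O$. Then $O'_s$ is disjoint from $O_s$, and their union is dense.

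Consider the sets $G\subseteq\Ca\times\Ca$ for which there are Borel families $O,O^1,O^2,\ldots$ such that every $O^n_s$ is dense and the section $G_s$ agrees with $O_s$ on $\bigcap_nO^n_s$. This class contains the open sets and is closed under countable unions. It is closed under complements, on replacing $O$ by $O'$ and adding the dense family $O\cup O'$. So it contains $G=\{g=1\}$.

Take such families for this $G$, and fix $s$. Let $v_0$ be the first word listed by $O$ or by $O'$. Put $\ell_s=0$ in the first case and $\ell_s=1$ in the second. Then $g(s,u)\ne\ell_s$ for every $u\in\bigcap_nO^n_s$ that begins with $v_0$.

For $j\ge1$, let $v_j$ be the first nonempty word such that $vv_j$ is listed by all of $O^1,\ldots,O^j$, for every word $v$ of the same length as $v_0\cdots v_{j-1}$. It exists by finitely many applications of density. Let $u_s=v_0v_1\cdots$, and let $D_j(s)$ be the set of positions occupied by $v_j$. A point that agrees with $u_s$ on $D_j(s)$ lies in $O^1_s\cap\cdots\cap O^j_s$, which gives the required property. All the choices are Borel in $s$.
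\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fano}]
Write $\mathcal X_p$ for the value space of $E_p$ with its law. Any two of the seven variables are independent. If $p+q=r$, each of $E_p,E_q$ is a function of the other and $E_r$. For almost every value of $E_r$, these functions give an isomorphism modulo null sets between $\mathcal X_p$ and $\mathcal X_q$. We obtain random isomorphisms
\begin{align*}
&\alpha:\mathcal X_1\to\mathcal X_{12},&&\alpha':\mathcal X_{13}\to\mathcal X_{123}&&\text{(functions of $E_2$)},\\
&\beta:\mathcal X_{12}\to\mathcal X_{123},&&\beta':\mathcal X_1\to\mathcal X_{13}&&\text{(functions of $E_3$)},\\
&\gamma:\mathcal X_1\to\mathcal X_{123},&&\gamma':\mathcal X_{12}\to\mathcal X_{13}&&\text{(functions of $E_{23}$)}.
\end{align*}
They are random elements of Polish spaces of isomorphisms, with the weak topology. Since $E_1$ is independent of $(E_2,E_3,E_{23})$, Fubini's theorem gives, almost surely,
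\[
\gamma=\beta\alpha=\alpha'\beta',\qquad\beta'=\gamma'\alpha.
\]

Choose values $b_0,c_0$ of $E_2,E_3$ such that $\beta\alpha=\alpha'\beta'$ holds at $(b_0,c_0)$, at $(b_0,c)$ for almost all $c$, and at $(b,c_0)$ for almost all $b$. Require also that $\alpha(b_0)$ and $\beta(c_0)$ lie in the supports of the laws of $\alpha$ and $\beta$. Almost every pair will do. Use the isomorphisms at $(b_0,c_0)$ to identify the four spaces with one space $\mathcal X$. Then $\alpha'=\alpha$ and $\beta'=\beta$ almost surely. All these maps now lie in the Polish group of automorphisms of $\mathcal X$, and the identity belongs to the supports of the laws $\mu$ of $\alpha$ and $\nu$ of $\beta$.

Let $\lambda$ be the law of $\gamma$. Since $\alpha,\beta,\gamma$ are pairwise independent, $g\mu=\lambda$ for $\nu$-almost every $g$. By continuity this holds at the identity, so $\mu=\lambda$. Likewise $\nu=\lambda$, and hence $\mu*\mu=\mu$. An idempotent probability measure on a Polish group is the Haar measure of a compact subgroup \citep[Chapter~III, Theorem~3.1]{par67}. Call this subgroup $V$. It is abelian because $\beta\alpha=\alpha\beta$ almost surely, and we write it additively.

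We have $E_2\preceq(E_1,E_{12})\preceq(E_1,\alpha)$, so $E_2\approx\alpha$ by cancellation. In the same way $E_3\approx\beta$ and $E_{23}\approx\gamma=\alpha+\beta$. Now $\gamma'=\beta-\alpha$ is a function of $E_{23}$, and so is $2\alpha=\gamma-\gamma'$. Being also independent of $E_{23}$, the variable $2\alpha$ is constant. By continuity $2v=0$ on $V$.

It remains to identify $\mathcal X$ with $V$. Write $E_{12}=\alpha\cdot E_1$, with $(g,y)\mapsto g\cdot y$ jointly Borel. For almost every $g$, the map $y\mapsto g\cdot y$ represents $g$. Write also $\alpha=k(E_1,E_{12})$ with $k$ Borel. By Fubini's theorem and the independence of $E_1$ and $E_{12}$, we can choose $y_0\in\mathcal X$ such that $h\mapsto h\cdot y_0$ carries Haar measure to the measure of $\mathcal X$, and
\[
k(y_0,h\cdot y_0)=h,\qquad g\cdot(h\cdot y_0)=(g+h)\cdot y_0\quad\text{for almost all }g,h.
\]
Then $\kappa=k(y_0,\cdot)$ is an isomorphism modulo null sets from $\mathcal X$ to $V$, and $\kappa(g\cdot y)=g+\kappa(y)$ almost everywhere. Put $e_1=\kappa(E_1)$, $e_2=\alpha$ and $e_3=\beta$. These are independent and uniform. Since $E_{12}=\alpha\cdot E_1$, $E_{13}=\beta\cdot E_1$ and $E_{123}=\gamma\cdot E_1$ almost surely, we have $E_p\approx e_p$ for all seven $p$.
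\end{proof}

\end{document}
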